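# Maximum Likelihood Can Reverse the Classifier in Instance-Dependent Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Labeling Bias Estimation (LBE) learns from positive and unlabeled data by fitting a product of two logistic functions by maximum likelihood. This paper shows that the global maximizer can converge to the negation of the Bayes classifier, although the model is correct and the labeled examples far outnumber the features. We consider $n$ examples, $d$ Gaussian features, fixed true coefficients, and a labeling probability of order $\varepsilon$, with $\varepsilon$ and $d/(n\varepsilon)$ polynomially small in $n$. We derive the likelihood gap between two competing modes in terms of explicit constants $J>0$ and $B$. If $B>0$ and $n\varepsilon^3\to\infty$, there is a sharp threshold at $d=(J/2B)\,n\varepsilon^2$. Below it the test error tends to the Bayes error, and above it to one minus the Bayes error. For almost every coefficient vector, $B>0$ holds either there or at its mirror image. The failure is specific to the estimator: when $n\varepsilon^3\to\infty$, a sign check on held-out data is consistent on both sides of the threshold.

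**Index Terms**—Instance-Dependent PU Learning, Maximum Likelihood Estimation, Inconsistency, Sharp Threshold, High-Dimensional Bias.

## 1 Introduction

In Positive and Unlabeled (PU) learning, an example $\mathbf x$ has a hidden class $y\in\{0,1\}$. The learner sees only an indicator $s$, which equals 1 for some of the positive examples. The LBE method of Gong et al. [1] writes $P(s=1|\mathbf x)=h(\mathbf x)\eta(\mathbf x)$, where $h$ is the class posterior and $\eta$ is the labeling probability, and fits both by maximum likelihood. In the version called LBE-LF, both factors are logistic.

Gong et al. give conditions for local uniqueness of the solution and a dimension-free generalization bound for the product $h\eta$. They argue that the bound carries over to $h$ once $\eta$ is estimated accurately. The two factors are now known to be identifiable up to exchange [2], [3]. With labeling probabilities of order $\varepsilon$, there are about $n\varepsilon$ labeled examples, so one may hope to extend these guarantees to the classifier whenever $d\ll n\varepsilon$.

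We show that this is impossible for the maximum likelihood estimator. With Gaussian features and rare labels (Assumption 1 below), the likelihood has one mode near the true classifier and another near its negation. The log-likelihood of the first exceeds that of the second by

$$\tfrac12Jn\varepsilon^3-B\varepsilon d+\sqrt{n\varepsilon^3}\,N_n \tag{1}$$

up to smaller terms, where $N_n$ is asymptotically $\mathcal N(0,J)$. The first term is the evidence for the truth. The second appears because the two modes overfit the irrelevant features by slightly different amounts. If $B>0$ and $n\varepsilon^3\to\infty$, the second term prevails exactly when $d$ passes $(J/2B)n\varepsilon^2$.

For example, take $B>0$, $\varepsilon=n^{-1/5}$ and $d=\lfloor n^{7/10}\rfloor$. The number of labeled examples per feature tends to infinity. Yet with probability tending to one, the reversed classifier wins by about $B\sqrt n$ units of log-likelihood. A held-out sign check recovers the Bayes classifier on the same problem.

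## 2 Related Work

Joint estimation of $h$ and $\eta$ was developed in [1] and [4]. For the logistic model, Furmańczyk et al. [2] prove identifiability up to exchange and consistency of local maximizers at a fixed distribution. Rejchel et al. [5] allow growing dimension, but bound the excess risk for predicting $s$. Coudray et al. [6] obtain nearly minimax bounds for predicting $y$ when the labeling probabilities of the labeled examples are known.

The closest work is by Tomo et al. [3]. They study identifiability and existence of the estimate in the same model, and prove that a coefficient can change sign when the second factor is *omitted*. In contrast, our reversal affects the whole classifier and occurs under correct specification. Hastie and Fithian [7] warned that identification through the shape of a link function is fragile. We claim no priority for the elementary symmetry used in Section 4.

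Bias from many nuisance parameters goes back to Neyman and Scott [8]. In ordinary logistic regression it inflates the coefficients when $d$ is proportional to $n$ [9]. The term $B\varepsilon d$ is a difference of traces of the kind found in Takeuchi's criterion [10] and in the bias of Vuong's test [11]. Our proofs borrow the likelihood-ratio bracketing argument [12], the leave-one-out method [13], and higher-order orthogonality [14]. To our knowledge, the expansion (1) and the resulting threshold are new.

## 3 The Setting and the Estimators

### 3.1 Model and Likelihood

Let $\sigma(t)=1/(1+e^{-t})$ and $\tilde{\mathbf x}=(1,\mathbf x)$. For $\theta=(\theta_1,\theta_2)\in\mathbb R^{2(d+1)}$, put $u=\theta_1^\top\tilde{\mathbf x}$, $v=\theta_2^\top\tilde{\mathbf x}$, and

$$h=\sigma(u),\qquad \eta=\sigma(\log\varepsilon+v),\qquad p_\theta=h\eta .$$

The term $\log\varepsilon$ only shifts an intercept, so the learner need not know it. Given i.i.d. observations $(\mathbf x_i,s_i)$, the LBE-LF objective is

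$$\mathcal L(\theta)=\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i=s_i\log p_\theta(\mathbf x_i)+(1-s_i)\log(1-p_\theta(\mathbf x_i)).$$

Exchanging the factors does not change $\mathcal L$. We therefore maximize over the set $\Theta$ on which the logit of $h$ has an intercept at least as large as that of $\eta$. Let $\hat\theta$ be a maximizer. Its classifier is $\mathbb 1\{u>0\}$, and $\mathrm{err}(\hat\theta)$ is the probability that this classifier misclassifies $y$ on a new example.

**Assumption 1.** *The features are $\mathbf x=(\mathbf z,\boldsymbol\xi)\sim\mathcal N(0,I_d)$ with $\mathbf z\in\mathbb R^2$. The true parameter $\theta^*$ has*

$$u^*=a+\beta^\top\mathbf z,\qquad v^*=b+\gamma^\top\mathbf z,$$

*where $(a,\beta,b,\gamma)$ is fixed and $\beta\ne0$. With $k=n\varepsilon$ and a fixed $c>0$, we have $n\to\infty$, $\varepsilon\le n^{-c}$ and $4\le d\le n^{-c}k$.*

Any two slope vectors can be rotated into the $\mathbf z$-plane, and the estimator is equivariant under rotations. The number of labeled examples is of order $k$. The Bayes error is $e^*=\mathbb E\,\sigma(-|u^*|)<1/2$.

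### 3.2 Two Constants

Define

$$q=\sigma(u)e^v,\qquad g=e^{u+v}-e^v,\qquad M\theta=(-\theta_1,\ \theta_1+\theta_2).$$

We call $M\theta$ the *mirror image* of $\theta$. The map $M$ is a linear involution that negates the classifier.

**Definition 2.** *Suppose that $u$ is not constant. Let $Q$ be the probability law with density proportional to $q$ with respect to $\mathcal N(0,I_d)$. Let $V_m$ be the span of the functions $\mathbf x^\alpha\sigma(u)^j$ with $|\alpha|\le m$ and $0\le j\le m$. Let $g_m$ be the residual of $g$ after orthogonal projection onto $V_m$ in $L^2(Q)$. Put*

$$J(\theta)=\mathbb E[q\,g_1^2],\qquad B(\theta)=\frac{\mathbb E_Q[g_1\,\sigma(u)^2]}{\operatorname{Var}_Q\sigma(u)},$$

*and write $J=J(\theta^*)$, $B=B(\theta^*)$.*

We use three facts about this definition.

- The functions spanning $V_m$ are linearly independent, since $\sigma(u)$ is not algebraic.
- Under $Q$, the coordinates orthogonal to a plane containing both slopes remain independent standard Gaussians. Integrating them out maps $V_m$ into itself. Hence $g_m$ depends only on that plane, and $J$ and $B$ do not depend on $d$.
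- The function $g$ grows exponentially along some ray, while elements of $V_m$ grow at most polynomially. Hence $g_m\neq0$, and $J>0$.

### 3.3 A Held-Out Sign Check

Fix an integer $m\ge2/c$ and take a second independent sample $(\mathbf x_i',s_i')$ of size $n$. With $q$ and $g_m$ evaluated at $\hat\theta$, negate the fitted classifier if

$$T:=\frac1n\sum_{i=1}^n g_m(\mathbf x_i')\big(s_i'-p_{\hat\theta}(\mathbf x_i')\big)<-\frac{\varepsilon^2}{2}\,\mathbb E[q\,g_m^2]. \tag{2}$$

Otherwise keep it. Moving a constant between $\log\varepsilon$ and $v$ multiplies both sides of (2) by the same positive number, so the check does not require $\varepsilon$. It does use the feature distribution, through two-dimensional Gaussian integrals.

## 4 Model Interpretation

Since $\sigma(u)e^v=\sigma(-u)e^{u+v}$, the function $q$ is invariant under $M$. Consequently,

$$p_\theta=\frac{\varepsilon q}{1+\varepsilon e^v},\qquad p_{M\theta}=\frac{\varepsilon q}{1+\varepsilon e^{u+v}}. \tag{3}$$

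This suggests the following reading of (1), which Section 5 makes rigorous.

1) The two opposite classifiers give label probabilities with relative difference about $\varepsilon g$. Refitting the coefficients removes the part of $g$ in $V_1$. The remainder gives the true mode an advantage of $Jk\varepsilon^2/2$.

2) Each mode gains about $d$ units of log-likelihood by fitting noise. The mirror mode is misspecified at relative order $\varepsilon$, which changes its gain by $B\varepsilon d$.

3) The two effects are comparable at $d\asymp k\varepsilon$. At that dimension each mode is still located with vanishing error.

## 5 Theoretical Analyses

Assumption 1 holds throughout. Put $r=\sqrt{d/k}$ and $\rho=r+\varepsilon\le2n^{-c/2}$. Constants may depend on $(a,\beta,b,\gamma)$, $c$ and $m$. Matrix norms are operator norms.

An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le n^\delta Y$ w.h.p. for every $\delta>0$.

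We use $\nabla$ for derivatives in $\theta$ and $\partial$ for derivatives in $(u,v)$. The symbol $O_*(t)$ denotes a function that is bounded, together with its $\partial$-derivatives up to order three, by $t\exp(C(1+|u|+|v|+\|\mathbf z\|))$.

Let $\psi=\partial\log q=(1-\sigma(u),1)^\top$. By (3), the logit of $p_\theta$ is $\log\varepsilon+\lambda$, where

$$\lambda=\log q-\log(1+\varepsilon qe^{-u}). \tag{4}$$

Therefore,

$$\begin{aligned}\partial\ell&=(s-p)\,\partial\lambda=(s-\varepsilon q)\psi+O_*(\varepsilon(s+\varepsilon)),\\ \partial^2\ell&=(s-p)\,\partial^2\lambda-p(1-p)\,\partial\lambda\,\partial\lambda^\top.\end{aligned}\tag{5}$$

At $\theta^*$, define $\mathcal I=\mathbb E[q\,\psi\psi^\top\otimes\tilde{\mathbf x}\tilde{\mathbf x}^\top]$ and $F=\mathbb E[q\,\psi\psi^\top]$. The matrix $\mathcal I$ is block diagonal. It has a fixed $6\times6$ *signal block* for the coordinates $(1,\mathbf z)$ and the *noise block* $F\otimes I_{d-2}$. Both are positive definite by the linear independence noted above. The same holds at $M\theta^*$.

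### 5.1 Existence and Local Uniqueness of the Two Modes

Call $\varphi=\varphi_n(s,\mathbf z)$ *admissible* if $|\varphi|\le(s+\varepsilon)e^{C(1+\|\mathbf z\|)}$, and write $\varphi_i=\varphi(s_i,\mathbf z_i)$.

**Lemma 3.** *(Concentration) For admissible $\varphi$ and $\varphi'$:*

*(a) $\sum_i\varphi_i-n\mathbb E\varphi\prec\sqrt k$.*

*(b) The sums $\sum_i\varphi_i\tilde{\mathbf x}_i$ and $\sum_i\varphi_i\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top$ differ from their means by $O_\prec(\sqrt{kd})$.*

*(c) $(\sum_i\varphi_i\boldsymbol\xi_i)^\top(\sum_i\varphi_i'\boldsymbol\xi_i)=(d-2)\,n\mathbb E[\varphi\varphi']+O_\prec(k\sqrt d)$.*

*(d) W.h.p., every index set $A$ satisfies $\|\sum_{i\in A}\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top\|\le C(d+|A|\log^2n)$.*

Let $\mathcal B_+$ and $\mathcal B_-$ be the closed balls of radius $R=n^{-c/4}$ around $\theta^*$ and $M\theta^*$.

**Lemma 4.** *(Two modes) There is a constant $\mu>0$ such that, w.h.p.:*

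*(a) $\nabla^2\mathcal L\preceq-\mu kI$ on both balls.*

*(b) The maximizers $\hat\theta_\pm$ of $\mathcal L$ on $\mathcal B_\pm$ are interior points, with $\hat\theta_+-\theta^*\prec r$ and $\hat\theta_--M\theta^*\prec\rho$.*

*(c) $\mathcal L$ attains its maximum over $\Theta$, and every maximizer is $\hat\theta_+$ or $\hat\theta_-$.*

**Lemma 5.** *(Linearization) Let $\Delta=(\Delta_1,\Delta_2)=\hat\theta_+-\theta^*$ and $S=\nabla\mathcal L(\theta^*)$. Then*

$$\max_{i,j}|\Delta_j^\top\tilde{\mathbf x}_i|\prec r,\qquad \Delta-(k\mathcal I)^{-1}S\prec r\rho .$$

These lemmas are proved in Section 7.

### 5.2 The Likelihood Gap

**Theorem 6.** *(Gap between the modes) Under Assumption 1,*

$$\mathcal L(\hat\theta_+)-\mathcal L(\hat\theta_-)=\tfrac12Jk\varepsilon^2-B\varepsilon d+\varepsilon\sqrt k\,N_n+O_\prec(E), \tag{6}$$

*where $N_n$ converges in law to $\mathcal N(0,J)$ and $E=\varepsilon(d\rho+\sqrt d+k\varepsilon^2)$. In particular, the remainder is $o_P(k\varepsilon^2+\varepsilon d+\varepsilon\sqrt k)$.*

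*Proof.* Each mode contains an overfitting term of order $d$, which is much larger than the gap. We therefore expand the difference of the two likelihoods directly.

*Step 1: a comparison map.* By Definition 2, there is a fixed $w=(w_1,w_2)$, supported on the signal coordinates, such that

$$G(u,v,\mathbf z)=g(u,v)-\psi(u,v)^\top(w_1^\top\tilde{\mathbf x},\,w_2^\top\tilde{\mathbf x})^\top$$

equals $g_1$ at $\theta^*$. Put

$$D(\theta)=\mathcal L(\theta)-\mathcal L(M(\theta+\varepsilon w))=\sum_iD_i(\theta).$$

Let $\zeta$ be the difference between the logits of $p_\theta$ and $p_{M(\theta+\varepsilon w)}$. The map $M$ replaces $e^{-u}$ by $e^u$ in (4), and $q(e^u-e^{-u})=g$. Taylor's theorem in $\varepsilon$ thus gives $\zeta=\varepsilon G+O_*(\varepsilon^2)$. Hence

$$D_i=\zeta\Big(s-\int_0^1\sigma(\log\varepsilon+\lambda-t\zeta)\,dt\Big)=\varepsilon G\,(s-\varepsilon q)+O_*(\varepsilon^2(s+\varepsilon)). \tag{7}$$

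*Step 2: the value at the truth.* Expanding the integral in (7) one order further gives

$$D_i=\zeta(s-p)+\tfrac12\zeta^2p(1-p)+O_*(\varepsilon^4).$$

At $\theta^*$, the function $\varepsilon^{-2}(\zeta-\varepsilon g_1)(s-p)$ is admissible and centered, and $\varepsilon qg_1^2$ is admissible. Lemma 3(a) yields

$$D(\theta^*)=\varepsilon\sqrt k\,N_n+\tfrac12Jk\varepsilon^2+O_\prec(\varepsilon^2\sqrt k+k\varepsilon^3), \tag{8}$$

where $N_n=k^{-1/2}\sum_ig_1(\mathbf z_i)(s_i-p_{\theta^*}(\mathbf z_i))$. The remainder is $O_\prec(E)$, since $\varepsilon\sqrt k\le1+k\varepsilon^2$. The summands of this sum are centered, with variance $\varepsilon(J+O(\varepsilon))$ and third absolute moment $O(\varepsilon)$. Lyapunov's theorem gives the stated limit law.

*Step 3: the linear term.* Let $\varphi=\varepsilon^{-1}\partial D_i$ and $\varphi'=\partial\ell_i$, both at $\theta^*$. Their components are admissible, and (7) gives

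$$\varphi=(s-\varepsilon q)\,\partial G-\varepsilon qg_1\psi+O_*(\varepsilon(s+\varepsilon)).$$

Since $g_1$ is orthogonal to $V_1$, we have $\mathbb E[\varphi\otimes\tilde{\mathbf x}]=O(\varepsilon^2)$. Lemma 3 then gives

$$\nabla D(\theta^*)\prec\varepsilon k\rho,\qquad S\prec kr. \tag{9}$$

The signal blocks of these two vectors are $O_\prec(\varepsilon(\sqrt k+k\varepsilon))$ and $O_\prec(\sqrt k)$, respectively. With $K=\mathbb E[q\,\partial G\,\psi^\top]$, we also have

$$\mathbb E[\varphi\varphi'^\top]=\varepsilon K+O(\varepsilon^2),\qquad \mathbb E[\varphi'\varphi'^\top]=\varepsilon F+O(\varepsilon^2). \tag{10}$$

By Lemma 5, replacing $\Delta$ with $(k\mathcal I)^{-1}S$ in $\nabla D(\theta^*)^\top\Delta$ costs $O_\prec(\varepsilon kr\rho^2)$. The signal block then contributes $O_\prec(\varepsilon(1+\varepsilon\sqrt k))$. Both are $O_\prec(E)$. Lemma 3(c) and (10) evaluate the noise block, so

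$$\nabla D(\theta^*)^\top\Delta=\varepsilon d\operatorname{tr}(F^{-1}K)+O_\prec(E). \tag{11}$$

*Step 4: the quadratic term.* By (7), the first bound of Lemma 5, and Lemma 3(b), the Hessian $\nabla^2D$ varies by $O_\prec(\varepsilon kr)$ along the segment from $\theta^*$ to $\hat\theta_+$. Applying Lemma 3(b) at $\theta^*$, we obtain, uniformly on that segment,

$$\begin{aligned}\nabla^2D&=\varepsilon k\,\mathcal H+O_\prec(\varepsilon k\rho),\\ \mathcal H&=-\mathbb E\big[(q\,\partial G\,\psi^\top+q\,\psi\,\partial G^\top+g_1\partial^2q)\otimes\tilde{\mathbf x}\tilde{\mathbf x}^\top\big].\end{aligned}\tag{12}$$

The matrix $\mathcal H$ is bounded and block diagonal. Its noise block is $H\otimes I_{d-2}$, where $H=-K-K^\top-\mathbb E[g_1\partial^2q]$. Replacing $\Delta$ by $(k\mathcal I)^{-1}S$ and $\nabla^2D$ by $\varepsilon k\mathcal H$ costs $O_\prec(\varepsilon d\rho)$, and the signal block contributes $O_\prec(\varepsilon)$. Lemma 3(c) and (10) give

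$$\tfrac12\Delta^\top\nabla^2D\,\Delta=\tfrac12\varepsilon d\operatorname{tr}(F^{-1}H)+O_\prec(E). \tag{13}$$

*Step 5: the constant.* The terms containing $K$ cancel between (11) and (13), leaving $-\tfrac12\varepsilon d\operatorname{tr}(F^{-1}\mathbb E[g_1\partial^2q])$. Writing $\sigma$ for $\sigma(u^*)$,

$$\partial^2q=q\begin{pmatrix}1-3\sigma+2\sigma^2&1-\sigma\\1-\sigma&1\end{pmatrix},\qquad (F^{-1})_{11}=\frac1{\mathbb Eq\cdot\operatorname{Var}_Q\sigma}.$$

The residual $g_1$ is orthogonal to $1$ and $\sigma$ in $L^2(Q)$, so the trace equals $2B$. Combining this with (8) and Taylor's theorem shows that $D(\hat\theta_+)$ equals the right side of (6).

*Step 6: reoptimizing the mirror mode.* The point $\theta'=M(\hat\theta_++\varepsilon w)$ lies in $\mathcal B_-$ w.h.p. Since $\nabla\mathcal L(\hat\theta_+)=0$, (9) and (12) imply

$$\nabla\mathcal L(\theta')=-M^\top\nabla D(\hat\theta_+)\prec\varepsilon k\rho .$$

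Strong concavity on $\mathcal B_-$ now gives

$$0\le\mathcal L(\hat\theta_-)-\mathcal L(\theta')\le\frac{\|\nabla\mathcal L(\theta')\|^2}{2\mu k}\prec\varepsilon^2k\rho^2\le2E.$$

As $D(\hat\theta_+)=\mathcal L(\hat\theta_+)-\mathcal L(\theta')$, this proves (6). The last assertion holds because $\rho$, $\sqrt{d/k}$ and $\varepsilon$ are all $O(n^{-c/2})$. □

### 5.3 The Dimension Threshold

**Theorem 7.** *(Sharp threshold) Suppose that Assumption 1 holds and $n\varepsilon^3\to\infty$. If $B>0$, then, in probability,*

$$\mathrm{err}(\hat\theta)\to\begin{cases}e^*&\text{if }\ \limsup\, d/(n\varepsilon^2)<J/(2B),\\ 1-e^*&\text{if }\ \liminf\, d/(n\varepsilon^2)>J/(2B).\end{cases}$$

*If $B<0$, then $\mathrm{err}(\hat\theta)\to e^*$ in probability.*

*Proof.* Since $k\varepsilon^2\to\infty$, we have $\varepsilon\sqrt k=o(k\varepsilon^2)$. In each stated case, $|\tfrac12Jk\varepsilon^2-B\varepsilon d|$ is eventually at least a constant multiple of $k\varepsilon^2+\varepsilon d$. By Theorem 6 and Lemma 4(c), its sign determines which mode is the global maximizer, with probability tending to one. By Lemma 4(b), $\mathrm{err}(\hat\theta_+)\to e^*$ and $\mathrm{err}(\hat\theta_-)\to1-e^*$. □

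Exchanging the fitted factors does not repair the reversal. The other factor has bounded slope and an intercept tending to $-\infty$, so it predicts the negative class almost everywhere in the limit. A constraint $\|\theta_1\|\le M_0$ as in [1, Theorem 10], with fixed $M_0>\|\theta_1^*\|$, does not help either, because both modes satisfy it.

The next theorem shows that the unfavorable sign of $B$ is common.

**Theorem 8.** *(Sign of the bias)*

*(a) $J(M\theta)=J(\theta)$ and $B(M\theta)=-B(\theta)$.*

*(b) For a constant labeling probability ($\gamma=0$) and fixed $a,b$,*

$$\lim_{\beta\to0}\ \|\beta\|^2\,\frac BJ=2(\cosh a-2)\,e^{-2(a+b)}.$$

*Thus $B>0$ if $|a|>\log(2+\sqrt3)$ and $\beta$ is sufficiently small.*

*(c) $B\ne0$ for Lebesgue-almost every $(a,\beta,b,\gamma)\in\mathbb R^6$.*

The proof is in Section 7.4. By (a) and (c), the volume-preserving map $M$ exchanges the sets $\{B>0\}$ and $\{B<0\}$, which together have full measure. Since $M$ preserves $e^*$, taking $\|\beta\|$ large gives instances whose limiting test error is arbitrarily close to 1. Part (b) shows that reversal can occur even when the true labeling mechanism has no bias.

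### 5.4 Consistency of the Sign Check

**Theorem 9.** *(Removing the threshold) Suppose that Assumption 1 holds and $n\varepsilon^3\to\infty$. Whatever the value of $B$, the test error of the classifier of Section 3.3 tends to $e^*$ in probability.*

*Proof.* Condition on the first sample. By Lemma 4, we may assume that $\|\hat\theta-\theta^\circ\|\le n^\delta\rho$ for some $\theta^\circ\in\{\theta^*,M\theta^*\}$, where $\delta>0$ is as small as we like. Rotate $\boldsymbol\xi$ so that $\hat\theta$ involves only four features. The Gram matrix of the basis of $V_m$ in these features is continuous in $\theta$ and invertible. Hence the coefficients of $g_m$ at $\hat\theta$ converge to those at $\theta^\circ$, and $\mathbb E[qg_m^2]\to J_m>0$. The limit is the same for both choices of $\theta^\circ$, since $M$ preserves $q$ and $V_m$ and negates $g$.

A derivative of $q$ of order $j$ in $(u,v)$ equals $q$ times a polynomial of degree at most $j$ in $\sigma(u)$. The Taylor polynomial of degree $m$ of $q_{\theta^\circ}$ around $\hat\theta$ therefore lies in $q_{\hat\theta}V_m$, and it integrates to zero against $g_m$. By (3),

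$$\mathbb E[g_m(p_{\theta^\circ}-p_{\hat\theta})]=O\big(\varepsilon(n^\delta\rho)^{m+1}+\varepsilon^2n^\delta\rho\big)=o(\varepsilon^2).$$

Here we used $m\ge2/c$ and $\varepsilon\ge1/n$.

If $\theta^\circ=\theta^*$, this says that $\mathbb ET=o(\varepsilon^2)$. If $\theta^\circ=M\theta^*$, then (3) gives $p_{\theta^*}-p_{\theta^\circ}=-\varepsilon^2(qg)_{\theta^\circ}+O_*(\varepsilon^3)$, so $\mathbb ET=-\varepsilon^2(J_m+o(1))$. In both cases $\operatorname{Var}T=O(\varepsilon/n)=o(\varepsilon^4)$. By Chebyshev's inequality, with probability tending to one, (2) negates the classifier exactly when $\theta^\circ=M\theta^*$. □

## 6 Conclusion

Under Assumption 1 and $n\varepsilon^3\to\infty$, we have located the limit of maximum likelihood for LBE-LF.

- **Threshold.** When $B>0$, the classifier is consistent below $d=(J/2B)n\varepsilon^2$ and reversed above it.
- **Prevalence.** The case $B>0$ contains one member of almost every mirror pair, and some models with constant labeling probability.
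- **Suboptimality.** A held-out check works up to $d=n^{-c}n\varepsilon$. Maximum likelihood thus loses a factor of nearly $1/\varepsilon$ in the dimension it can handle.

These results do not contradict the generalization bound of [1], which concerns the prediction of $s$. Both modes estimate the product well. Our theorems concern the global maximizer, and do not determine which mode a particular EM run reaches. Non-Gaussian features and the null set $\{B=0\}$ remain open.

## 7 Appendix

### 7.1 Proof of Lemma 3

We have $P(s=1|\mathbf z)\le\varepsilon e^{v^*}$, so $\mathbb E|\varphi|^j\le C_j\varepsilon$ for every $j\ge1$. Rosenthal's inequality gives $\mathbb E|\sum_i(\varphi_i-\mathbb E\varphi)|^{2j}\le C_jk^j$, and Markov's inequality gives (a). Products of admissible functions with each other, or with coordinates of $\mathbf z$, are admissible. Thus $\sum_i\varphi_i^2\prec k$, and also $\max_i|\varphi_i|\prec1$.

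Now condition on all $(s_i,\mathbf z_i)$. The $\boldsymbol\xi_i$ remain independent standard Gaussians, so $\sum_i\varphi_i\boldsymbol\xi_i\prec\sqrt{kd}$. Bernstein's inequality on a $1/4$-net of the sphere gives

$$\sum_i\varphi_i(\boldsymbol\xi_i\boldsymbol\xi_i^\top-I)\prec\Big(d\sum_i\varphi_i^2\Big)^{1/2}+d\max_i|\varphi_i|\prec\sqrt{kd}.$$

Together with (a), these bounds cover every block in (b).

The inner product in (c) is conditionally a sum of $d-2$ independent products of Gaussian variables with variances $O_\prec(k)$. Its conditional mean is $(d-2)\sum_i\varphi_i\varphi_i'$. Bernstein's inequality, (a), and $d\sqrt k\le k\sqrt d$ prove (c).

Finally, a standard Gaussian $j\times d$ matrix has norm above $\sqrt j+\sqrt d+t$ with probability at most $e^{-t^2/2}$. Taking $t=2\sqrt j\log n$ and summing over the at most $n^j$ sets of size $j$ proves (d). □

### 7.2 Proof of Lemma 4

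*Parts (a) and (b).* Let $\theta^\circ\in\{\theta^*,M\theta^*\}$, and let $\mathcal I^\circ$ be the corresponding information matrix. By (3), (5) and Lemma 3(b),

$$\nabla\mathcal L(\theta^\circ)\prec k\rho,\qquad \nabla^2\mathcal L(\theta^\circ)+k\mathcal I^\circ\prec k\rho. \tag{14}$$

At $\theta^*$ the score is centered, so $S\prec kr$.

Put $v'=\log\varepsilon+v$. For $s=1$, $\ell=\log\sigma(u)+\log\sigma(v')$. For $s=0$,

$$\ell=\log(1+e^u+e^{v'})-\log(1+e^u)-\log(1+e^{v'}).$$

These expressions have bounded derivatives. When $s=0$ and $v'\le0$, differentiating $\log(1-\sigma(u)\sigma(v'))$ also gives the bound $Ce^{v'}$. Therefore

$$\|\partial^j\ell\|\le C\min(1,\ s+\varepsilon e^v),\qquad j=1,2,3. \tag{15}$$

Take any $\theta$ with $\|\theta-\theta^\circ\|\le R$. Let $t_i\in\mathbb R^2$ be the change in $(u,v)$ at $\mathbf x_i$ between $\theta^\circ$ and $\theta$, and let $A=\{i:\|t_i\|>R\log^2n\}$. Lemma 3(d) gives

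$$|A|R^2\log^4n\le\sum_{i\in A}\|t_i\|^2\le CR^2(d+|A|\log^2n).$$

Hence $|A|\log^2n\le d$ for large $n$. By (15) and Lemma 3(d), the indices in $A$ change the Hessian by at most $Cd$. The other indices change it by at most

$$CR\log^2n\ \Big\|\sum_i(s_i+\varepsilon e^{v_i^\circ})\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top\Big\|\prec kR.$$

Both bounds are uniform in $\theta$ and are $o(k)$ w.h.p. With (14), they prove (a). The maximizer on the ball is then within $2\|\nabla\mathcal L(\theta^\circ)\|/(\mu k)$ of its center, which proves (b).

*Part (c).* We need the following published result.

**Proposition 10.** *([15, Theorem 11.2]) Let $\mathcal F$ be a class of functions bounded by 1 in absolute value. Suppose that on any $2n$ points it has an empirical $L^2$ cover of radius $\sqrt2t/24$ and size at most $N$. Then, with probability at least $1-3Ne^{-nt^2/288}$, every $f\in\mathcal F$ satisfies $\|f\|_{L^2}\le2\|f\|_n+t$, where $\|\cdot\|_n$ is the empirical norm.*

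On at most $2n$ fixed points, round $h$ and $\eta$ down to multiples of $n^{-2}$. Each factor's pattern is determined by $O(n^3)$ hyperplanes in $\mathbb R^{d+1}$, so there are at most $n^{Cd}$ patterns. Within a pattern, $p_\theta$ varies by at most $2n^{-2}$ at each point.

Condition on the features, and choose one representative $\theta'$ for each pattern. For $\theta$ in that pattern, $e^{(\mathcal L(\theta)-\mathcal L(\theta^*))/2}$ is at most

$$U=\prod_i\left(\frac{P_{\theta'}(s_i|\mathbf x_i)+2n^{-2}}{P_{\theta^*}(s_i|\mathbf x_i)}\right)^{1/2}.$$

Each factor has mean at most $1-\tfrac12(\sqrt{p_{\theta'}}-\sqrt{p_{\theta^*}})^2(\mathbf x_i)+C/n$. Markov's inequality and a union bound show that, w.h.p., for all $\theta$,

$$\mathcal L(\theta)-\mathcal L(\theta^*)\le-n\|\sqrt{p_\theta}-\sqrt{p_{\theta^*}}\|_n^2+Cd\log^2n .$$

Apply Proposition 10 with $t^2=Cd\log^2n/n$. W.h.p., every $\theta$ with $\mathcal L(\theta)\ge\mathcal L(\theta^*)$ then satisfies

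$$W(\theta):=\big\|\sqrt{p_\theta/\varepsilon}-\sqrt{p_{\theta^*}/\varepsilon}\big\|_{L^2}\le Cr\log n. \tag{16}$$

We claim that there is $c_0>0$ such that, for small $\varepsilon$ and all $\theta\in\Theta$,

$$W(\theta)\ge c_0\min\{1,\ \|\theta-\theta^*\|,\ \|\theta-M\theta^*\|\}-C\varepsilon. \tag{17}$$

By rotating $\boldsymbol\xi$, it suffices to consider $d=4$. The map $(\theta,\varepsilon)\mapsto\sqrt{p_\theta/\varepsilon}$ is continuously differentiable into $L^2$ up to $\varepsilon=0$. Its $\theta$-derivative at $(\theta^\circ,0)$ has the positive definite Gram matrix $\mathcal I^\circ/4$. Since $W(M\theta^*)=O(\varepsilon)$, (17) holds in fixed neighborhoods of $\theta^*$ and $M\theta^*$.

It remains to show that $W$ is bounded below outside these neighborhoods. Otherwise there is a sequence outside them with $\varepsilon\to0$ and $W(\theta)\to0$. Along a subsequence,

$$\frac\varepsilon{p_\theta}=\varepsilon+\varepsilon e^{-u}+e^{-v}+e^{-u-v}\ \longrightarrow\ e^{-v^*}+e^{-u^*-v^*}$$

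almost everywhere, and hence everywhere by convexity. Both sides are Laplace transforms of finite positive measures, so those measures converge weakly. The limit has two distinct atoms, because $\beta\ne0$.

Let $m_1,m_2,m_3$ be the values of $\varepsilon e^{-u}$, $e^{-v}$, $e^{-u-v}$ at $\mathbf x=0$. These are the masses of the three corresponding atoms. They are bounded, and $m_1m_2=\varepsilon m_3\to0$. Membership in $\Theta$ means that $m_1\le m_2$, so $m_1\to0$. The other two atoms must converge, with their masses, to the two limiting atoms, in one order or the other along a subsequence. Thus $(v,u+v)$ tends to $(v^*,u^*+v^*)$ or to $(u^*+v^*,v^*)$. Equivalently, $\theta$ tends to $\theta^*$ or $M\theta^*$, a contradiction.

By (16) and (17), every $\theta\in\Theta$ with $\mathcal L(\theta)\ge\mathcal L(\theta^*)$ lies in $\mathcal B_+\cup\mathcal B_-$. This compact set is contained in $\Theta$ for large $n$, which proves (c). □

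### 7.3 Proof of Lemma 5

Let $\theta^{(i)}$ maximize $\mathcal L-\ell_i$ on $\mathcal B_+$, chosen as a measurable function of the other observations. By (15), uniformly in $i$ and $\theta$, we have $\nabla\ell_i\prec\sqrt d$ and $\nabla^2\ell_i\prec d$. Hence, w.h.p., every $\mathcal L-\ell_i$ is $\mu k/2$-strongly concave on $\mathcal B_+$. It follows that $\theta^{(i)}-\theta^*\prec r$ and that $\theta^{(i)}$ is interior.

Therefore $\nabla\mathcal L(\theta^{(i)})=\nabla\ell_i(\theta^{(i)})$, and strong concavity gives $\hat\theta_+-\theta^{(i)}\prec\sqrt d/k$. Since $\theta^{(i)}$ is independent of $\mathbf x_i$,

$$|\Delta_j^\top\tilde{\mathbf x}_i|\le|(\theta^{(i)}_j-\theta_j^*)^\top\tilde{\mathbf x}_i|+\|\hat\theta_+-\theta^{(i)}\|\,\|\tilde{\mathbf x}_i\|\prec r+d/k\le2r.$$

A union bound over $i$ proves the first assertion.

That bound, (14), (15) and Lemma 3(b) give $\nabla^2\mathcal L=-k\mathcal I+O_\prec(k\rho)$ along the segment from $\theta^*$ to $\hat\theta_+$. Integrating along the segment yields $0=S-k\mathcal I\Delta+O_\prec(kr\rho)$, which proves the second assertion. □

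### 7.4 Proof of Theorem 8

(a) The map $M$ preserves $q$, $Q$ and $V_1$. It replaces $g$ by $-g$ and $\sigma(u)$ by $1-\sigma(u)$. Since $(1-\sigma)^2-\sigma^2\in V_1$, both identities follow.

(b) Rotate so that $u=a+tZ$, where $t=\|\beta\|$ and $Z\sim\mathcal N(0,1)$. Only the coordinate $Z$ matters. In this coordinate,

$$V_1=\frac{\operatorname{span}\{1,u,e^u,ue^u\}}{1+e^u}=\frac{\ker\mathcal A}{1+e^u},\qquad \mathcal A=\Big(\frac{d^2}{du^2}-\frac d{du}\Big)^2 .$$

Let $f$ be $g$ or $\sigma^2$, and put $\tilde f=(1+e^u)f$. Subtract from $\tilde f$ the element of $\ker\mathcal A$ with the same cubic Taylor polynomial at $a$. What remains is

$$\tfrac1{24}(\mathcal A\tilde f)(a)\,t^4Z^4+O(t^5e^{C|Z|}).$$

The kernel has a basis of the form $(u-a)^j+O((u-a)^4)$, $j=0,\dots,3$. After rescaling, this basis converges to $1,Z,Z^2,Z^3$ as $t\to0$, while $Q$ converges to $\mathcal N(0,1)$. All these limits are dominated by $Ce^{C|Z|}$. The residual $f^\perp$ of $f$ therefore satisfies

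$$t^{-4}f^\perp\to\frac{(\mathcal A\tilde f)(a)}{24(1+e^a)}\,(Z^4-6Z^2+3),$$

and the inner products of the residuals converge accordingly.

For $f=g$, we have $\tilde f=e^b(e^{2u}-1)$ and $\mathcal A\tilde f=4e^{b+2u}$. For $f=\sigma^2$, we have $\tilde f=e^u-\sigma$. Applying the identity

$$\Big(\frac{d^2}{du^2}-\frac d{du}\Big)\sigma^j=j\sigma^j(1-\sigma)\big(j-1-(j+1)\sigma\big)$$

twice gives $\mathcal A\tilde f=4\sigma^2(1-\sigma)(1-6\sigma')$, where $\sigma'=\sigma(1-\sigma)$. Moreover, $\mathbb Eq\to\sigma(a)e^b$ and $t^{-2}\operatorname{Var}_Q\sigma\to\sigma'(a)^2$. Hence

$$t^2\frac BJ=\frac{t^2}{\mathbb Eq\cdot\operatorname{Var}_Q\sigma}\cdot\frac{\mathbb E_Q[g_1\sigma^2]}{\mathbb E_Q[g_1^2]}\ \longrightarrow\ \frac{1-6\sigma'(a)}{\sigma'(a)}\,e^{-2(a+b)}.$$

Substituting $1/\sigma'(a)=2+2\cosh a$ proves (b).

(c) Rotate so that $\beta=(t,0)$ with $t>0$, and integrate in the variables $u$ and the second coordinate of $\mathbf z$. In these variables $V_1$ has a basis that does not depend on the parameters. The parameters enter the integrals defining $B$ only through the Gaussian density and powers of $e^v$. By dominated convergence, each integral extends holomorphically near every point of the connected set

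$$\{(a,t,b,\gamma):t>0\}\subset\mathbb R^5.$$

The Gram determinant and the variance in the denominator are positive, so $B$ is real analytic on this set. By (b), it is not identically zero. Its zero set is therefore null, and polar coordinates in $\beta$ give (c). □

## References

[1] C. Gong, Q. Wang, T. Liu, B. Han, J. You, J. Yang, and D. Tao, "Instance-dependent positive and unlabeled learning with labeling bias estimation," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2022.

[2] K. Furmańczyk, J. Mielniczuk, W. Rejchel, and P. Teisseyre, "Double logistic regression approach to biased positive-unlabeled data," in *European Conference on Artificial Intelligence*, 2023.

[3] Y. Tomo, S. Eguchi, and D. Yoneoka, "Revisiting zero-inflated logistic regression: Sign flip under misspecification, existence of the maximum likelihood estimate, and identifiability with shared covariates," arXiv:2604.20322, 2026.

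[4] J. Bekker, P. Robberechts, and J. Davis, "Beyond the selected completely at random assumption for learning from positive and unlabeled data," in *ECML-PKDD*, 2019.

[5] W. Rejchel, P. Teisseyre, and J. Mielniczuk, "Joint empirical risk minimization for instance-dependent positive-unlabeled data," arXiv:2312.16557.

[6] O. Coudray, C. Keribin, P. Massart, and P. Pamphile, "Risk bounds for PU learning under Selected At Random assumption," arXiv:2201.06277, 2022.

[7] T. Hastie and W. Fithian, "Inference from presence-only data; the ongoing controversy," *Ecography*, vol. 36, 2013.

[8] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[9] P. Sur and E. J. Candès, "A modern maximum-likelihood theory for high-dimensional logistic regression," *Proceedings of the National Academy of Sciences*, vol. 116, 2019.

[10] K. Takeuchi, "Distribution of information statistics and criteria for adequacy of models" (in Japanese), *Mathematical Sciences*, no. 153, 1976.

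[11] X. Shi, "A nondegenerate Vuong test," *Quantitative Economics*, vol. 6, 2015.

[12] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *The Annals of Statistics*, vol. 23, 1995.

[13] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proceedings of the National Academy of Sciences*, vol. 110, 2013.

[14] L. Mackey, V. Syrgkanis, and I. Zadik, "Orthogonal machine learning: Power and limitations," in *International Conference on Machine Learning*, 2018.

[15] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
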